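\documentclass[reqno]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{enumerate}
\usepackage[left=1.4in,right=1.4in,top=1in,bottom=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\veb}{\mathbf b}
\newcommand{\vecc}{\mathbf c}
\newcommand{\ved}{\mathbf d}
\newcommand{\une}{\mathbf e}
\newcommand{\veg}{\mathbf g}
\newcommand{\vew}{\mathbf w}
\newcommand{\vex}{\mathbf x}
\newcommand{\vey}{\mathbf y}
\newcommand{\vez}{\mathbf z}
\newcommand{\veo}{\mathbf 0}
\newcommand{\vxi}{\boldsymbol\xi}
\newcommand{\veta}{\boldsymbol\eta}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\STAB}{\operatorname{STAB}}
\newcommand{\eoproof}{\hspace*{\fill}$\square$\vspace{5pt}}

\begin{document}

\title{One non-circuit step can make steepest-descent augmentation exponential on a 0/1 polytope}
\author{Claude}
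\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Borgwardt and Viss extended steepest-descent augmentation from circuits to arbitrary steepest directions, as returned by interior point methods, and proved that Bland's bound on the number of steps still holds. We show that the strongly polynomial bound for 0/1 linear programs started at a vertex does not survive this extension. On the stable set polytope of a split graph with $n$ nodes, described by its facets, the circuit scheme needs $O(n^2)$ steps from any vertex, while the extended scheme needs $2^{\Theta(n)}$ steps in the worst case. In our example, the circuit scheme takes two steps, and any non-circuit choice in the first iteration forces exponentially many. A second family, of general polytopes, shows that Bland's bound is tight up to a constant factor even when it is exponential in the dimension.
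\end{abstract}

\section{Introduction}

Let $\vecc\in\R^n$ be an objective to be minimized over a polytope
\begin{align*}
P=\{\vex\in\R^n\colon A\vex=\veb,\ B\vex\le\ved\}.
\end{align*}
We assume that $P$ is bounded and has more than one point, so $\|B\vey\|_1$ is a norm on $\ker(A)$. Arithmetic is exact throughout. The classical augmentation schemes for this problem move along the following directions.

\begin{definition}[Circuits]
A nonzero vector $\veg\in\ker(A)$ is a \emph{circuit} of $P$ if no nonzero $\vey\in\ker(A)$ satisfies $\supp(B\vey)\subsetneq\supp(B\veg)$.
\end{definition}

We do not normalize circuits. If $\veg$ is a circuit, then every $\vey\in\ker(A)$ with $\supp(B\vey)\subseteq\supp(B\veg)$ is a multiple of $\veg$.

The \emph{steepness} of a direction $\vey$ is $-\vecc^T\vey/\|B\vey\|_1$. The \emph{steepest-descent} scheme repeatedly takes a maximal step along a steepest feasible circuit \cite{bv-model,dhl}. Such a circuit is also steepest among all feasible directions, and no circuit is used twice. If $\nu$ denotes the number of distinct steepness values of the circuits, then the number of steps is at most
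\begin{align}\label{eq:bland}
\dim(P)\cdot\nu .
\end{align}
We call (\ref{eq:bland}) \emph{Bland's bound}.

In their implementation \cite{bv-impl}, Borgwardt and Viss obtain each direction from an auxiliary linear program. A simplex method applied to this program returns a circuit, whereas an interior point method may return a combination of several equally steep circuits. They therefore admit every steepest direction, and prove that (\ref{eq:bland}) remains valid \cite[Theorem~1]{bv-impl}. On Netlib problems, the interior point variant lowers the mean number of iterations from $231.6$ to $171.1$, and they suggest bringing non-circuit directions into their simplex-based code as well.

For important classes of programs, the circuit scheme has better guarantees than (\ref{eq:bland}). Ekbatani, Natura, and V\'egh \cite{env} bound the number of steps by $O(n^2m\kappa\log(\kappa+n))$ for standard form programs with $m$ equations and circuit imbalance $\kappa$. De Loera, Kafer, and Sanit\`a \cite{dks} prove a strongly polynomial bound for any 0/1 polytope, when the scheme starts at a vertex and steepness is measured in the 1-norm. Their result also underlies a pivot rule for the simplex method \cite{bdks}. It is natural to ask whether the theorem of Borgwardt and Viss can be strengthened, either by lowering (\ref{eq:bland}) or by showing that non-circuit directions never cost more than a polynomial factor.

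We rule out both improvements. Our main example is a maximum weight stable set problem in a split graph. Its polytope has 0/1 vertices, its constraint matrix is a $0/{\pm1}$ matrix without redundant rows, and its weights are integers of linear size. Starting at the origin, the circuit scheme takes two steps. If the first direction is \emph{any} steepest direction other than a circuit, exponentially many steps follow, however later ties are broken. With slack variables, the example becomes a 0/1 program in standard form whose 1-norm is our $\|B\vey\|_1$. Hence the bound of \cite{dks} extends neither to non-circuit directions nor, as the proof shows, to circuit steps from the midpoint of an edge.

Exponential lower bounds for steepest \emph{edges} are known on deformed cubes, by Goldfarb and Sit \cite{gs} for the Euclidean norm and by Black \cite{black} for every norm. We use two ideas from this line of work: a Klee--Minty cube with two variables per inequality \cite{az,ghot,km}, and a norm in which one coordinate carries a large weight, in the spirit of the flattening in \cite{black}. On a 0/1 polytope, however, a path of steepest edges in the 1-norm is short \cite{dks}. We therefore place the cube in a section of a simplex, and confine the iterates to that section by an exact penalty argument based on an error bound of Hoffman type \cite{hoffman}. To our knowledge, neither a superpolynomial lower bound for the scheme on 0/1 polytopes nor a superpolynomial separation of its two variants was previously known.

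In Section~\ref{sec:runs}, we fix terminology and describe the long path used in both of our examples. Section~\ref{sec:split} contains the quadratic bound for circuits on split graphs (Theorem~\ref{thm:upper}) and the exponential lower bound (Theorem~\ref{thm:main}). Section~\ref{sec:comparison} treats the opposite comparison. There are programs on which every choice of circuits attains (\ref{eq:bland}) up to a constant factor, while central directions finish in two steps (Theorem~\ref{thm:tight}). But there is no program on which all interior choices beat all choices of circuits (Theorem~\ref{thm:reverse}).

\section{Steepest-descent Runs}\label{sec:runs}

A direction $\vey$ is \emph{feasible} at $\vex\in P$ if $\vex+\varepsilon\vey\in P$ for some $\varepsilon>0$. Let $\sigma(\vex)$ be the largest steepness of a nonzero feasible direction at $\vex$. The point $\vex$ is non-optimal exactly when $\sigma(\vex)>0$. In that case, the directions attaining $\sigma(\vex)$ are the \emph{steepest-descent directions} at $\vex$. They are the nonzero elements of the convex cone
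\begin{align*}
C(\vex)=\{\vey\text{ feasible at }\vex\colon \vecc^T\vey+\sigma(\vex)\|B\vey\|_1\le0\}.
\end{align*}

\begin{definition}[Runs]
A \emph{relaxed run} with $T$ steps is a sequence $\vex_0,\dots,\vex_T\in P$ such that $\vex_T$ is optimal and each $\vex_{i+1}-\vex_i$ is a steepest-descent direction at $\vex_i$. It is a \emph{run} if every step is maximal in $P$. A run is a \emph{circuit run} if every $\vex_{i+1}-\vex_i$ is a circuit, and an \emph{interior run} if every $\vex_{i+1}-\vex_i$ lies in the relative interior of $C(\vex_i)$.
\end{definition}

The optimal solutions of the auxiliary program in \cite{bv-impl} correspond to the vectors $\vey\in C(\vex)$ with $\|B\vey\|_1=1$. Vertex solutions give circuit runs \cite{bv-model}. Standard path-following methods without crossover converge to the relative interior of the optimal face \cite{gy}, and so give interior runs.

The following monotonicity property is known \cite{bv-model,dhl}. We need it for all points of a step, so we include the proof.

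\begin{lemma}\label{lem:monotone}
If $\vex,\vex'\in P$ and $\vex'-\vex$ is a steepest-descent direction at $\vex$, then $\sigma(\vex')\le\sigma(\vex)$.
\end{lemma}

\begin{proof}
For every $\vez\in P$,
\begin{align*}
-\vecc^T(\vez-\vex')\le\sigma(\vex)\bigl(\|B(\vez-\vex)\|_1-\|B(\vex'-\vex)\|_1\bigr)\le\sigma(\vex)\|B(\vez-\vex')\|_1,
\end{align*}
which is the claim.
\eoproof
\end{proof}

Thus a run never leaves a sublevel set of $\sigma$. We will use this to keep it on a path with many bends. Fix $k\ge1$ and $t\ge0$, and put
\begin{align*}
f_i(s)&=\tfrac13\min\{s,\ 6^{1-i}t-s\}\qquad(1\le i\le k),\\
F(t)&=\{\vxi=(\xi_0,\dots,\xi_k)\colon 0\le\xi_0\le t,\ \ 0\le\xi_i\le f_i(\xi_{i-1})\text{ for }1\le i\le k\}.
\end{align*}
The function $f_i$ is $\frac13$-Lipschitz and maps $[0,6^{1-i}t]$ onto $[0,6^{-i}t]$. The polytope $F(t)$ is a degenerate Klee--Minty cube. It grows with $t$, and it is described by
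\begin{align}\label{eq:cube}
3\xi_i\le\xi_{i-1},\qquad 3\xi_i\le6^{1-i}t-\xi_{i-1}\qquad(1\le i\le k)
\end{align}
together with $\xi_k\ge0$. Let $\Gamma(t)$ consist of the points of $F(t)$ with $\xi_i=f_i(\xi_{i-1})$ for all $i\ge1$. This is a path from $\veo$ to $t\une_0=(t,0,\dots,0)$, parametrized by $\xi_0$. Finally, let $h(\vxi)=\xi_0+\dots+\xi_k$.

\begin{lemma}\label{lem:cube}
Let $t>0$ and $\vxi\in F(t)$.
\begin{enumerate}[(a)]
\item We have $h(\vxi)\le\frac32\xi_0$. In particular, $\xi_0=0$ implies $\vxi=\veo$.
\item If $\vxi\ne t\une_0$, some $\vxi'\in F(t)\setminus\{\vxi\}$ satisfies $h(\vxi')-h(\vxi)\ge\frac13\|\vxi'-\vxi\|_1$. If $\vxi\notin\Gamma(t)$, one can also require $\xi'_0=\xi_0$.
\item The path $\Gamma(t)$ consists of $2^k$ straight pieces, on which $\xi_k$ alternately rises from $0$ to $6^{-k}t$ and falls back to $0$. Every line segment contained in $\Gamma(t)$ lies in one piece.
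\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from $0\le\xi_i\le3^{-i}\xi_0$.

For (b), let $i$ be the largest index for which the upper bound on $\xi_i$ in the definition of $F(t)$ is slack. Such an index exists, and $i\ge1$ if $\vxi\notin\Gamma(t)$. Raise $\xi_i$ to its upper bound, say by $\varepsilon$. Keep the earlier coordinates, and set $\xi'_j=f_j(\xi'_{j-1})$ for $j>i$. Then $\vxi'\in F(t)$. Since also $\xi_j=f_j(\xi_{j-1})$ for $j>i$, we have $|\xi'_j-\xi_j|\le3^{i-j}\varepsilon$. Hence $h(\vxi')-h(\vxi)\ge\varepsilon/2$ and $\|\vxi'-\vxi\|_1\le3\varepsilon/2$.

For (c), note that on $\Gamma(t)$ the numbers $\theta_i=6^i\xi_i/t$ satisfy $\theta_i=2\min\{\theta_{i-1},1-\theta_{i-1}\}$. So all coordinates are affine in $\theta_0$ on each interval $[j2^{-k},(j+1)2^{-k}]$, and the slope of $\theta_k$ on these intervals alternates between $2^k$ and $-2^k$.
\eoproof
\end{proof}

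\section{Stable Sets in Split Graphs}\label{sec:split}

The nodes of a \emph{split graph} $G$ can be partitioned into a maximal clique $K$ and a stable set $I$. Let $S_j\subsetneq K$ be the neighborhood of $j\in I$, and write $\vex(S)=\sum_{v\in S}x_v$. Split graphs are perfect, so the stable set polytope is given by the non-negativity and maximal clique inequalities \cite{chvatal}:
\begin{align}\label{eq:stab}
\STAB(G)=\{\vex\in\R^{K\cup I}\colon \vex\ge\veo,\ \ \vex(K)\le1,\ \ x_j+\vex(S_j)\le1\ \ \forall j\in I\}.
\end{align}
Each of these defines a facet \cite{padberg}. Circuits and steepness on $\STAB(G)$ always refer to (\ref{eq:stab}).

\subsection{Circuit Runs}

\begin{theorem}\label{thm:upper}
Let $G$ be a split graph and $\vecc$ any objective. A circuit run that starts at a vertex of $\STAB(G)$ follows edges and has fewer than $(|K|+1)(|I|+1)$ steps.
\end{theorem}

\begin{proof}
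The first claim follows as in \cite{dks}. Every slack in (\ref{eq:stab}) lies in $[0,1]$ on $\STAB(G)$ and is $0$ or $1$ at a vertex. So $B$ maps all feasible directions at a vertex into one orthant. A feasible circuit $\veg$ is a positive combination of edge directions $\vey$. As there is no cancellation, $\supp(B\vey)\subseteq\supp(B\veg)$ for each of them. Thus $\veg$ is an edge direction.

Let $\vex_0,\dots,\vex_T$ be the run and $\sigma_i=\sigma(\vex_i)$. By Lemma~\ref{lem:monotone}, the sets $J_i=\{j\in I\colon|c_j|/2>\sigma_i\}$ increase with $i$. They divide the steps into at most $|I|+1$ blocks on which $J_i$ is constant. Suppose that steps $p,\dots,q-1$ lie in one block and that $\vex_p$ and $\vex_q$ agree on $K$. Then $\vex_q-\vex_p$ is a sum of vectors $\pm\une_j$ with distinct $j\in I$. Each is feasible at $\vex_p$, and their images under $B$ have norm $2$ and disjoint supports. If such a vector is improving, its steepness $|c_j|/2$ is at most $\sigma_p$. Since $J_p=J_{q-1}$, it is then at most $\sigma_{q-1}$. Therefore
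\begin{align*}
\sigma_{q-1}\sum_{i=p}^{q-1}\|B(\vex_{i+1}-\vex_i)\|_1\le-\vecc^T(\vex_q-\vex_p)\le\sigma_{q-1}\|B(\vex_q-\vex_p)\|_1 .
\end{align*}
The triangle inequality is thus tight, so every coordinate is monotone along $\vex_p,\dots,\vex_q$. In particular, all these points agree on $K$.

The restriction of a vertex to $K$ has $|K|+1$ possible values, and we have shown that it never returns to an abandoned value within a block. Hence at most $|K|(|I|+1)$ steps change it. Any other step follows an edge of a face that is a unit cube, in an improving direction $\pm\une_j$ with $j\in I$. No circuit is used twice \cite{bv-model,dhl}, so there are at most $|I|$ such steps.
\eoproof
\end{proof}

Our main result shows that this bound fails as soon as one non-circuit step is allowed.

\begin{theorem}\label{thm:main}
For every $k\ge1$, there is a split graph $G$ with $O(k)$ nodes and non-negative integer weights $\vew$ of size $O(k)$ such that the following hold for the objective $\vecc=-\vew$ on $\STAB(G)$.
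\begin{enumerate}[(a)]
\item The cone $C(\veo)$ is generated by two unit vectors $\une_a$ and $\une_b$. Every circuit run from $\veo$ has exactly two steps.
\item Every run from a point in the relative interior of the edge $[\une_a,\une_b]$ has more than $2^k$ steps.
\item Every run from $\veo$ whose first direction is not a circuit has more than $2^k$ steps. This includes every interior run from $\veo$.
\end{enumerate}
\end{theorem}

For a graph with $n$ nodes, (\ref{eq:stab}) has at most $2n+1$ rows, so Bland's bound is $2^{O(n)}$. This determines the worst case up to the constant in the exponent.

\begin{corollary}
Over all split graphs with at most $n$ nodes, all objectives, and all starting vertices, the maximum number of steps is $O(n^2)$ for circuit runs and $2^{\Theta(n)}$ for interior runs.
\end{corollary}

The rest of this section proves Theorem~\ref{thm:main}. The constants are large, and we make no attempt to optimize them.

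\subsection{The Construction}

We first express $F(t)$ by equations with 0/1 coefficients. For $0\le i\le k$, take a set $U_i$ of three nodes and a set $V_i$ of six nodes, with representatives $u_i\in U_i$ and $v_i\in V_i$. For $1\le i\le k$, take two further nodes $p_i$ and $q_i$. These are $r=11k+9$ distinct \emph{base nodes}. Give each base node $e$ a new \emph{partner} $\bar e$, and let $L$ be the set of all $2r$ nodes. Let $\mathcal R$ consist of the following subsets of $L$:
\begin{itemize}
\item $\{e,\bar e\}$ for each base node $e$;
\item $\{e,\bar u_i\}$ for $e\in U_i\setminus\{u_i\}$ and $\{e,\bar v_i\}$ for $e\in V_i\setminus\{v_i\}$, where $0\le i\le k$;
\item $\{v_0\}$, and $V_i\cup\{\bar v_{i-1}\}$ for $1\le i\le k$;
\item $U_i\cup\{p_i,\bar u_{i-1}\}$ and $U_i\cup\{q_i,u_{i-1},\bar v_{i-1}\}$ for $1\le i\le k$.
\end{itemize}
Thus $|\mathcal R|=21k+17\le2(r-1)$.

Given $t\in\R$ and $\vxi\in\R^{k+1}$, the equations $\vez(R)=t$ for $R\in\mathcal R$ and $z_{u_i}=\xi_i$ for $0\le i\le k$ have a unique solution $\vez=\varphi(t,\vxi)\in\R^L$. It has value $\xi_i$ on $U_i$ and value $6^{-i}t$ on $V_i$, and
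\begin{align*}
z_{p_i}=\xi_{i-1}-3\xi_i,\qquad z_{q_i}=6^{1-i}t-\xi_{i-1}-3\xi_i,\qquad z_{\bar e}=t-z_e .
\end{align*}
The map $\varphi$ is linear, and the entries of $\varphi(t,\vxi)$ sum to $rt$. By (\ref{eq:cube}), we have $\varphi(t,\vxi)\ge\veo$ if and only if $t\ge0$ and $\vxi\in F(t)$. The absolute values of the coefficients of $\xi_i$ on base nodes sum to at most $3+6+2=11$, so
\begin{align}\label{eq:lip}
\|\varphi(0,\vxi)\|_1\le22\|\vxi\|_1 .
\end{align}

Now put $H=16000$. The clique of $G$ is $K=L\cup\{a,b\}$, where $a$ and $b$ are new nodes. The neighborhoods $S_j$ of the nodes $j\in I$ are:
\begin{itemize}
\item for each $R\in\mathcal R$, the sets $R\cup\{a\}$ and $K\setminus(R\cup\{a\})$, each taken $250H$ times;
\item the sets $\{u_0\}$ and $K\setminus\{u_0\}$, each taken $50$ times;
\item the set $L$, taken once.
\end{itemize}
Let $D=250H|\mathcal R|+50$. Then $|I|=2D+1=O(k)$. The nodes $a$ and $b$ have $D$ neighbors in $I$, and each node of $L$ has $D+1$. The weights are
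\begin{align*}
w_e=\begin{cases}0&\text{if }e\in I,\\ D+3&\text{if }e\in\{a,b,\bar u_0,\dots,\bar u_k\},\\ D+4&\text{otherwise.}\end{cases}
\end{align*}

The nodes of $I$ serve only to shape the norm. To make this precise, consider the simplex $\Delta=\{\vex\in\R^K\colon\vex\ge\veo,\ \vex(K)\le1\}$, and add the redundant inequalities $\vex(S_j)\le1$ to its description. The associated norm is
\begin{align*}
N(\veg)=\|\veg\|_1+|\veg(K)|+\sum_{j\in I}|\veg(S_j)| ,
\end{align*}
and the steepness of $\veg\in\R^K$ is $\vew^T\veg/N(\veg)$.

\begin{lemma}\label{lem:project}
The restriction to $K$ of a run on $\STAB(G)$ is a relaxed run on $\Delta$ with the same number of steps.
\end{lemma}

\begin{proof}
If $\vey$ has restriction $\veg$, then $\vew^T\vey=\vew^T\veg$ and
\begin{align*}
\|B\vey\|_1=\|\veg\|_1+|\veg(K)|+\sum_{j\in I}\bigl(|y_j|+|y_j+\veg(S_j)|\bigr)\ge N(\veg).
\end{align*}
Conversely, let $\vex\in\STAB(G)$, and let $\veg$ be feasible in $\Delta$ at the restriction of $\vex$. If $x_j+\vex(S_j)=1$ and $\veg(S_j)>0$, then $\vex(S_j)<1$ and so $x_j>0$. Put $y_j=-\veg(S_j)$ for these $j$, and $y_j=0$ for all other $j\in I$. This extends $\veg$ to a feasible direction $\vey$ at $\vex$ with $\|B\vey\|_1=N(\veg)$. Hence steepest-descent directions restrict to steepest-descent directions, and optimal points restrict to optimal points.
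\eoproof
\end{proof}

\subsection{A Section That Runs Cannot Leave}

In this subsection, $\sigma$ refers to $\Delta$ with the norm $N$. Fix $0<\alpha<1$ and define
\begin{align*}
\rho(\vex)=\sum_{R\in\mathcal R}|\vex(R)+x_a-\alpha|,\qquad Q=\{\vex\in\Delta\colon\vex(K)=1,\ \rho(\vex)=0\}.
\end{align*}
Let $\Phi(t,\vxi)\in\R^K$ equal $\varphi(t,\vxi)$ on $L$, $\alpha-t$ at $a$, and $1-\alpha-(r-1)t$ at $b$. The map $\Phi$ is affine and injective, and
\begin{align*}
Q=\{\Phi(t,\vxi)\colon0\le t\le\tau,\ \vxi\in F(t)\},\qquad\text{where }\tau=\min\Bigl\{\alpha,\frac{1-\alpha}{r-1}\Bigr\}>0 .
\end{align*}
Note that $\Phi(0,\veo)=\alpha\une_a+(1-\alpha)\une_b$. The graph can have linear size because the constant in the next error bound does not depend on $k$ or $\alpha$.

\begin{lemma}\label{lem:error}
For every $\vez\in\Delta$ with $\vez(K)=1$, there is a point $\vez'\in Q$ with $\|\vez-\vez'\|_1\le H\rho(\vez)$.
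\end{lemma}

\begin{proof}
Write $\rho=\rho(\vez)$. We choose $t$, then restore the equations, and then restore non-negativity.

Let $t^*=\alpha-z_a$, and let $t$ be the point of $[0,\tau]$ nearest to $t^*$. The pairs $\{e,\bar e\}$ partition $L$, so $|\vez(L)-rt^*|\le\rho$. If $t^*<0$, this gives $r|t^*|\le\rho$. If $t^*>\tau$, then $\tau=(1-\alpha)/(r-1)$ because $t^*\le\alpha$, and $\vez(L)\le1-\alpha+t^*$ gives $(r-1)(t^*-\tau)\le\rho$. In all cases $(r-1)|t-t^*|\le\rho$. Consequently,
\begin{align*}
\varepsilon:=\sum_{R\in\mathcal R}|\vez(R)-t|\le\rho+|\mathcal R|\,|t-t^*|\le3\rho .
\end{align*}

Put $\eta_i=z_{u_i}$ and $\vey=\vez|_L-\varphi(t,\veta)$. Then $y_{u_i}=0$ for all $i$, and $\sum_R|\vey(R)|=\varepsilon$. If a node $e$ of $U_i$ or $V_i$ has representative $e'$, then $y_e-y_{e'}=\vey(\{e,\bar e'\})-\vey(\{e',\bar e'\})$. The absolute values of all these differences therefore sum to at most $5\varepsilon$. For $1\le i\le k$, we have
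\begin{align*}
6y_{v_i}-y_{v_{i-1}}&=\vey(V_i\cup\{\bar v_{i-1}\})-\vey(\{v_{i-1},\bar v_{i-1}\})-\textstyle\sum_{e\in V_i}(y_e-y_{v_i}),\\
y_{p_i}&=\vey(U_i\cup\{p_i,\bar u_{i-1}\})-\vey(\{u_{i-1},\bar u_{i-1}\})-\vey(U_i),\\
y_{q_i}-y_{v_{i-1}}&=\vey(U_i\cup\{q_i,u_{i-1},\bar v_{i-1}\})-\vey(\{v_{i-1},\bar v_{i-1}\})-\vey(U_i).
\end{align*}
In each line, the absolute values of the right-hand sides sum over $i$ to at most $6\varepsilon$. Since $|y_{v_0}|\le\varepsilon$, the first line gives $5\sum_{i=0}^k|y_{v_i}|\le12\varepsilon$, so $\sum_i|y_{v_i}|\le3\varepsilon$. It follows that the sets $U_i$ and $V_i$ together contribute at most $5\varepsilon+18\varepsilon$ to $\|\vey\|_1$. The nodes $p_i$ contribute at most $6\varepsilon$, and the nodes $q_i$ at most $9\varepsilon$. This is $38\varepsilon$ for the base nodes, and hence at most $39\varepsilon$ for their partners. Thus $\|\vey\|_1\le77\varepsilon$.

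Next, put $\xi_0=\min\{\eta_0,t\}$ and $\xi_i=\min\{\eta_i,f_i(\xi_{i-1})\}$. Since $\veta\ge\veo$, we have $\vxi\in F(t)$. Let $\mu_0=\max\{0,\eta_0-t\}$ and $\mu_i=\max\{0,\eta_i-f_i(\eta_{i-1})\}$. If $\mu_0>0$, then $\varphi(t,\veta)$ equals $-\mu_0$ at $\bar u_0$. If $\mu_i>0$ with $i\ge1$, it equals $-3\mu_i$ at $p_i$ or $q_i$. As $\vez\ge\veo$, this shows $\sum_i\mu_i\le\|\vey\|_1$. Moreover, $\eta_0-\xi_0=\mu_0$ and
\begin{align*}
0\le\eta_i-\xi_i\le\mu_i+\tfrac13(\eta_{i-1}-\xi_{i-1}).
\end{align*}
Summing gives $\|\veta-\vxi\|_1\le\frac32\|\vey\|_1$. By (\ref{eq:lip}),
\begin{align*}
\|\vez|_L-\varphi(t,\vxi)\|_1\le34\|\vey\|_1\le34\cdot77\cdot3\rho=7854\rho .
\end{align*}

Take $\vez'=\Phi(t,\vxi)$. Then $|z_a-z'_a|=|t-t^*|\le\rho$. Both vectors have coordinate sum $1$, so the error at $b$ is at most the sum of the other errors. Hence $\|\vez-\vez'\|_1\le2\cdot7855\rho\le H\rho$.
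\eoproof
\end{proof}

\begin{lemma}\label{lem:penalty}
Let $\vex\in Q$ with $\sigma(\vex)\ge1/366$. If $\vez\in\Delta$ and $\vez-\vex$ is a steepest-descent direction at $\vex$, then $\vez\in Q$.
\end{lemma}

\begin{proof}
On $K$, the weights exceed the constant $D+3$ by a 0/1 vector. Therefore
\begin{align}\label{eq:gain}
\vew^T\veg\le\|\veg\|_1\qquad\text{whenever }\veg(K)\le0 .
\end{align}
In particular $\sigma(\vex)\le1$. If $\vez(K)<1$, then $\une_a$ is feasible at $\vez$ and has steepness $(D+3)/(D+2)>1$, contradicting Lemma~\ref{lem:monotone}. So $\vez(K)=1$.

For $\veg(K)=0$, complementary sets contribute equally to $N(\veg)$, and
\begin{align}\label{eq:norm}
N(\veg)=N_0(\veg)+500H\sum_{R\in\mathcal R}|\veg(R)+g_a|,\quad\text{where } N_0(\veg)=\|\veg\|_1+|\veg(L)|+100|g_{u_0}| .
\end{align}
The norm $N_0$ satisfies $N_0(\veg)\le102\|\veg\|_1$. Let $\rho=\rho(\vez)$, and take $\vez'$ from Lemma~\ref{lem:error}. Then
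\begin{align*}
N(\vez'-\vex)=N_0(\vez'-\vex)\le N_0(\vez-\vex)+102H\rho=N(\vez-\vex)-398H\rho .
\end{align*}
Together with (\ref{eq:gain}), this yields
\begin{align*}
\sigma(\vex)N(\vez-\vex)=\vew^T(\vez-\vex)&\le\vew^T(\vez'-\vex)+H\rho\\
&\le\sigma(\vex)N(\vez-\vex)-(398\sigma(\vex)-1)H\rho .
\end{align*}
Since $398\sigma(\vex)>1$, we conclude that $\rho=0$.
\eoproof
\end{proof}

\begin{lemma}\label{lem:long}
Every relaxed run on $\Delta$ from $\alpha\une_a+(1-\alpha)\une_b$ has more than $2^k$ steps.
\end{lemma}

\begin{proof}
Put $\lambda=(10k+8)/(3r)>1/4$, and consider a difference $\veg=\Phi(t',\vxi')-\Phi(t,\vxi)$ of points of $Q$. The entries of $\Phi(t,\vxi)$ on the nodes of weight $D+4$ sum to $rt-\sum_i(t-\xi_i)=3r\lambda t+h(\vxi)$. Also, $\|\veg\|_1\ge|\veg(L)|+|g_a|+|g_b|=2r|t'-t|$. Using (\ref{eq:norm}), we obtain
\begin{align}\label{eq:inQ}
\vew^T\veg=3r\lambda(t'-t)+h(\vxi')-h(\vxi),\qquad N(\veg)\ge3r|t'-t|+100|\xi'_0-\xi_0| .
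\end{align}
The inequality is tight if $\vxi'=\vxi$, because $\varphi(1,\veo)\ge\veo$. If instead $t'=t$, then (\ref{eq:lip}) gives $N(\veg)\le22\|\vxi'-\vxi\|_1+100|\xi'_0-\xi_0|$. By raising $t$, or by moving as in Lemma~\ref{lem:cube}(b), we get three lower bounds on $Q$:
\begin{align}
\sigma(\Phi(t,\vxi))&\ge\lambda&&\text{if }t<\tau,\label{eq:s1}\\
\sigma(\Phi(\tau,\vxi))&\ge1/66&&\text{if }\vxi\notin\Gamma(\tau),\label{eq:s2}\\
\sigma(\Phi(\tau,\vxi))&\ge1/366&&\text{if }\vxi\ne\tau\une_0.\label{eq:s3}
\end{align}
Let $\vex^*=\Phi(\tau,\tau\une_0)$. By (\ref{eq:s1}), (\ref{eq:s3}), and Lemma~\ref{lem:penalty}, every iterate in $Q\setminus\{\vex^*\}$ is non-optimal and is followed by another iterate in $Q$. The run starts at $\Phi(0,\veo)$, so it must reach $\vex^*$, and it stays in $Q$ until then.

Consider a step $\veg$ from $\Phi(t,\veo)$ to $\Phi(t',\vxi')$. By (\ref{eq:inQ}) and Lemma~\ref{lem:cube}(a),
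\begin{align}\label{eq:load}
\vew^T\veg\le\lambda\cdot3r(t'-t)+\tfrac3{200}\cdot100\xi'_0,\qquad N(\veg)\ge3r|t'-t|+100\xi'_0 .
\end{align}
If $t<\tau$, the step has steepness at least $\lambda>3/200$. This forces $\xi'_0=0$ and hence $\vxi'=\veo$. The run therefore arrives at $\Phi(\tau,\veo)$ after at least one step. For the step leaving this point, we have $t'\le t=\tau$ in (\ref{eq:load}), so
\begin{align*}
\sigma(\Phi(\tau,\veo))\le\frac3{200}<\frac1{66}.
\end{align*}

By Lemma~\ref{lem:monotone}, the same bound holds at every point of every later step. Up to $\vex^*$, these steps are segments in the convex set $Q$. By (\ref{eq:s1}) and (\ref{eq:s2}), they are contained in $\{\Phi(\tau,\vxi)\colon\vxi\in\Gamma(\tau)\}$. They join the two ends of this path, so by Lemma~\ref{lem:cube}(c) there are at least $2^k$ of them.
\eoproof
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
The feasible directions at $\veo\in\STAB(G)$ are the vectors $\vey\ge\veo$, and for these
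\begin{align*}
\|B\vey\|_1=(D+2)(y_a+y_b)+(D+3)\vey(L)+2\vey(I).
\end{align*}
The vectors $\une_a$ and $\une_b$ have steepness $\frac{D+3}{D+2}$. All other unit vectors have steepness at most $\frac{D+4}{D+3}$, which is smaller. So $C(\veo)$ is generated by $\une_a$ and $\une_b$, and the first step ends at $\alpha\une_a+(1-\alpha)\une_b$ for some $\alpha\in[0,1]$. The feasible circuits at a vertex are its edge directions, so this step is a circuit step exactly when $\alpha\in\{0,1\}$.

By Theorem~\ref{thm:upper}, the second step of a circuit run ends at a stable set of weight greater than $D+3$. The only such weight is the optimal value $D+4$. This proves (a). Part (b) follows from Lemmas~\ref{lem:project} and~\ref{lem:long}, and it implies (c).
\eoproof
\end{proof}

\section{Comparison in the Opposite Direction}\label{sec:comparison}

In the experiments of \cite{bv-impl}, non-circuit directions reduce the number of iterations. We now determine how large this saving can be, and whether it can be independent of the interior directions chosen.

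\subsection{Tightness of Bland's Bound}

By (\ref{eq:bland}), no choice of directions saves more than a factor $\dim(P)\cdot\nu$. This is attained up to a constant. The example uses scaled inequalities and is not a 0/1 program.

\begin{theorem}\label{thm:tight}
For every $k\ge1$, there is a bounded linear program with $2k+3$ variables, $4k+7$ inequalities, encoding length polynomial in $k$, and a vertex $\veo$, such that:
\begin{enumerate}[(a)]
\item $\nu\le2^{k+10}+1$, so Bland's bound is $O(k2^k)$.
\item Every circuit run from $\veo$ has at least $k2^k$ steps.
\item The directions $\vey\in C(\veo)$ with $\|B\vey\|_1=1$ form a segment. Every run from $\veo$ whose first direction lies in the middle half of this segment has two steps.
\end{enumerate}
\end{theorem}

\begin{proof}
The variables are $u,v,s,\xi_0,\dots,\xi_{k-1},z_1,\dots,z_k$, and $\xi_k$ abbreviates $z_1+\dots+z_k$. We maximize
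\begin{align*}
-\vecc^T\vex=1602(u+v)+8s+h(\vxi)
\end{align*}
subject to (\ref{eq:cube}) with $t=1$, the bounds $0\le z_j\le6^{-k}/k$, and the seven inequalities
\begin{align}\label{eq:head}
\begin{gathered}
1600u\ge0,\qquad1600v\ge0,\qquad u+v\le1,\\
s\ge0,\qquad s\le u,\qquad s\le v,\qquad50(\xi_0+4s)\le50 .
\end{gathered}
\end{align}
We call $-\vecc^T\vey$ the \emph{gain} of a move $\vey$, and $\|B\vey\|_1$ its \emph{norm}.

(a) If a circuit $\veg$ has nonzero entries at both $z_j$ and $z_l$, $j\ne l$, then $\supp(B(\une_{z_j}-\une_{z_l}))\subseteq\supp(B\veg)$. In this case $\veg$ is a multiple of $\une_{z_j}-\une_{z_l}$ and has steepness $0$. To count the other values, we may assume by symmetry that $\veg$ vanishes at $z_2,\dots,z_k$.

Let $\gamma_0,\dots,\gamma_k$ be the values of $\xi_0,\dots,\xi_k$ on $\veg$. Suppose that $\gamma_l\ne0$, $\gamma_m\ne0$, and $l<i\le m$. Setting $\gamma_i,\dots,\gamma_k$ to zero gives a vector $\veg'$ that is not a multiple of $\veg$. So some row of $B$ vanishes on $\veg$ but not on $\veg'$. This can only be one of the two rows of (\ref{eq:cube}) with index $i$, and hence $3\gamma_i=\pm\gamma_{i-1}\ne0$.

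The support of $(\gamma_i)$ is therefore empty or an interval $[l,m]$. The interval and the $m-l$ signs determine which rows outside (\ref{eq:head}) vanish on $\veg$. This leaves at most $1+\sum_{0\le l\le m\le k}2^{m-l}\le2^{k+2}$ patterns for these rows, and there are at most $2^7$ patterns for (\ref{eq:head}). The vanishing rows determine a circuit up to scaling, and so determine its steepness up to sign. This proves (a).

(c) A move from $\veo$ to a feasible point has gain at most $1602(u+v)+8s+\frac32\xi_0$ and norm at least $1602(u+v)+199s+50\xi_0$. Both bounds are tight if $s=\xi_0=0$. Thus $C(\veo)$ is generated by $\une_u$ and $\une_v$, which have equal norm. A combination with two positive coefficients is not a circuit, since its image under $B$ has larger support than $B\une_u$. The first step ends at $\vex(\alpha)=\alpha\une_u+(1-\alpha)\une_v$, where $\alpha\in\{0,1\}$ for a circuit run and $\alpha\in[\frac14,\frac34]$ for the runs in (c).

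Let $\alpha\in[\frac14,\frac34]$. A move from $\vex(\alpha)$ to a feasible point has gain at most $8s+\frac32\xi_0$ and norm at least
\begin{align*}
1599\bigl(|u-\alpha|+|v-1+\alpha|\bigr)+203s+50\xi_0 .
\end{align*}
The feasible direction $\une_s$ has steepness $8/203>3/100$, so it is the only steepest-descent direction up to scaling. The step ends at $s=\frac14$, with value $1604$. This is optimal, because every feasible point has value at most $1602+8s+\frac32(1-4s)\le1604$.

(b) By symmetry, assume that the first step ends at $\vex(1)$. Let $Q'$ be the face where $u=1$ and $v=s=0$. From a point of $Q'$, we can reach any $\vxi'\in F(1)$ within $Q'$ by a move whose entries at $z_1,\dots,z_k$ are all non-negative or all non-positive. This move has norm at most $8\|\vxi'-\vxi\|_1+50|\xi'_0-\xi_0|$. By Lemma~\ref{lem:cube}(b), we have on $Q'$
\begin{align}\label{eq:s4}
\sigma\ge1/24\ \text{ if }\vxi\notin\Gamma(1),\qquad\sigma\ge1/174\ \text{ if }\vxi\ne\une_0 .
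\end{align}

Let $\vex\in Q'$ be an iterate with $\vxi\ne\une_0$, and let $\vex'$ be the next iterate, with first entries $u',v',s'$. Replacing these entries by $1,0,0$ gives a point $\vex''\in Q'$. Put $\delta=1-u'+v'\ge s'$. The gain of $\vex'-\vex$ exceeds that of $\vex''-\vex$ by at most $8\delta$, while its norm is larger by at least $1600\delta-200s'\ge1400\delta$. As $\vex'-\vex$ is steepest, it follows that $1400\sigma(\vex)\delta\le8\delta$. Since $1400/174>8$, we get $\delta=0$, that is, $\vex'\in Q'$.

The run therefore stays in $Q'$ until $\vxi=\une_0$. Its step from $\vex(1)$ has steepness at most $\frac32\cdot\frac1{50}<\frac1{24}$. By Lemma~\ref{lem:monotone} and (\ref{eq:s4}), the vector $\vxi$ then moves from $\veo$ to $\une_0$ along segments contained in $\Gamma(1)$. By Lemma~\ref{lem:cube}(c), it stops at the ends of all $2^k$ pieces. Across one piece, $\xi_k$ moves between $0$ and $6^{-k}$, so each of $z_1,\dots,z_k$ must change. We saw in (a) that an improving circuit changes at most one of them. Hence there are at least $k2^k$ steps.
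\eoproof
\end{proof}

In particular, the run that begins with the midpoint of the segment, which is its analytic center, has two steps. The theorem also shows that neither factor in (\ref{eq:bland}) can be replaced by a function of smaller order.

\subsection{Limits of Interior Directions}

Theorem~\ref{thm:main} applies to every interior run, whereas Theorem~\ref{thm:tight}(c) requires a direction away from the circuits. Some such restriction is necessary.

\begin{theorem}\label{thm:reverse}
For every polytope $P$, objective $\vecc$, and point $\vex_0\in P$, some interior run from $\vex_0$ has at least as many steps as a shortest circuit run from $\vex_0$.
\end{theorem}

\begin{proof}
Let $\ell(\vex)$ be the least number of steps of a circuit run from $\vex$. We claim that $Z_m=\{\vex\in P\colon\ell(\vex)\le m\}$ is closed for every $m$. The set $Z_0$ is the optimal face. Suppose that $Z_{m-1}$ is closed, and let points $\vex^j\in Z_m\setminus Z_{m-1}$ converge to $\vex$. After passing to a subsequence, shortest circuit runs from the $\vex^j$ all begin with the same circuit $\veg$, their first steps are blocked by the same row $i$ with $(B\veg)_i>0$, and the step sizes converge to some $\beta\ge0$. Then $\vex+\beta\veg\in Z_{m-1}$, and row $i$ is tight at this point.

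If $\beta=0$, then $\vex\in Z_{m-1}$. Otherwise $\veg$ is feasible at $\vex$, and the step to $\vex+\beta\veg$ is maximal. Every direction feasible at $\vex$ is feasible at $\vex^j$ for large $j$, so $\veg$ is also steepest at $\vex$. Thus $\vex\in Z_m$, which proves the claim.

Now let $\vex$ be non-optimal. Take a circuit $\veg\in C(\vex)$, and let $\vex'$ be the end of the maximal step along it. Then $\ell(\vex')\ge\ell(\vex)-1$. If $\vey$ lies in the relative interior of $C(\vex)$, so does $\veg+\varepsilon\vey$ for all $\varepsilon>0$. The reciprocal of the maximal step size along this direction is
\begin{align*}
\max\Bigl\{\frac{(B(\veg+\varepsilon\vey))_i}{(\ved-B\vex)_i}\colon(B\vex)_i<d_i\Bigr\}.
\end{align*}
This is continuous in $\varepsilon$, and positive at $\varepsilon=0$ because $P$ is bounded. So the end of the step tends to $\vex'$ as $\varepsilon\to0$. By the claim, the value of $\ell$ at this end is at least $\ell(\vex')$ for small $\varepsilon$. Hence every non-optimal point admits an interior step that lowers $\ell$ by at most one. Repeating this choice gives an interior run with at least $\ell(\vex_0)$ steps.
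\eoproof
\end{proof}

To summarize, the choice among optimal solutions of the auxiliary program can change the number of augmentations from two to exponentially many, in either direction. The extension of Bland's bound in \cite{bv-impl} is tight up to a constant factor. The polynomial guarantee for 0/1 programs, on the other hand, depends on staying at vertices, and an implementation that gives up vertex solutions of the auxiliary program can lose it in a single iteration.

Our lower bound uses the non-circuit step only to reach a point from which all runs are long. We do not know whether there are programs on which circuit runs are polynomial from \emph{every} feasible point, while some interior run is exponential.

\begin{thebibliography}{99}

\bibitem{az}
N.~Amenta and G.~M. Ziegler.
Deformed products and maximal shadows of polytopes.
In \emph{Advances in Discrete and Computational Geometry}, Contemporary Mathematics 223, pages 57--90. American Mathematical Society, 1999.

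\bibitem{black}
A.~E. Black.
Exponential lower bounds for many pivot rules for the simplex method.
\emph{Mathematical Programming}, 2026. arXiv:2403.04886.

\bibitem{bdks}
A.~E. Black, J.~A. De~Loera, S.~Kafer, and L.~Sanit\`a.
On the simplex method for 0/1 polytopes.
arXiv:2111.14050, 2021.

\bibitem{bv-impl}
S.~Borgwardt and C.~Viss.
An implementation of steepest-descent augmentation for linear programs.
\emph{Operations Research Letters}, 48, 2020. arXiv:1911.08636.

\bibitem{bv-model}
S.~Borgwardt and C.~Viss.
A polyhedral model for enumeration and optimization over the set of circuits.
\emph{Discrete Applied Mathematics}, 308, 2022. arXiv:1811.00444.

\bibitem{chvatal}
V.~Chv\'atal.
On certain polytopes associated with graphs.
\emph{Journal of Combinatorial Theory, Series B}, 18:138--154, 1975.

\bibitem{dhl}
J.~A. De~Loera, R.~Hemmecke, and J.~Lee.
On augmentation algorithms for linear and integer-linear programming: From Edmonds--Karp to Bland and beyond.
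\emph{SIAM Journal on Optimization}, 25, 2015. arXiv:1408.3518.

\bibitem{dks}
J.~A. De~Loera, S.~Kafer, and L.~Sanit\`a.
Pivot rules for circuit-augmentation algorithms in linear optimization.
\emph{SIAM Journal on Optimization}, 32, 2022. arXiv:1909.12863.

\bibitem{env}
F.~Ekbatani, B.~Natura, and L.~A. V\'egh.
Circuit imbalance measures and linear programming.
In \emph{Surveys in Combinatorics 2022}. Cambridge University Press, 2022. arXiv:2108.03616.

\bibitem{ghot}
B.~G\"artner, C.~Helbling, Y.~Ota, and T.~Takahashi.
Large shadows from sparse inequalities.
arXiv:1308.2495, 2013.

\bibitem{gs}
D.~Goldfarb and W.~Y. Sit.
Worst case behavior of the steepest edge simplex method.
\emph{Discrete Applied Mathematics}, 1:277--285, 1979.

\bibitem{gy}
O.~G\"uler and Y.~Ye.
Convergence behavior of interior-point algorithms.
\emph{Mathematical Programming}, 60:215--228, 1993.

\bibitem{hoffman}
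A.~J. Hoffman.
On approximate solutions of systems of linear inequalities.
\emph{Journal of Research of the National Bureau of Standards}, 49:263--265, 1952.

\bibitem{km}
V.~Klee and G.~J. Minty.
How good is the simplex algorithm?
In \emph{Inequalities III}, pages 159--175. Academic Press, 1972.

\bibitem{padberg}
M.~W. Padberg.
On the facial structure of set packing polyhedra.
\emph{Mathematical Programming}, 5:199--215, 1973.

\end{thebibliography}

\end{document}
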